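\documentclass[letterpaper, 10 pt]{ieeeconf}

\usepackage{amsfonts,amsmath,amssymb,cite}

\DeclareMathOperator{\dom}{dom}
\def\rbb{\mathbb{R}}
\def\cbb{\mathbb{C}}
\def\half{\tfrac{1}{2}}
\def\hp{\mathfrak{H}}
\def\ho{\mathfrak{K}}
\def\sch{\mathcal{S}}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}

\title{\LARGE \bf An Existence Criterion for Direct Coupling Coherent Quantum Observers for Oscillatory Nonlinear Quantum Plants}
\author{Claude}
\date{Autonomous unpublished manuscript}


\begin{document}

\maketitle
\thispagestyle{empty}
\pagestyle{empty}

\begin{abstract}
A quadrature of a closed, oscillatory, possibly nonlinear quantum plant of finite order is to be tracked by a coherent observer coupled only to that quadrature. Any prescribed mean square accuracy must hold at every instant after an arbitrarily short transient, with no time averaging. The disturbance of all variables commuting with the quadrature must be made arbitrarily small, while the back action on the plant energy and conjugate momentum stays finite. It is shown that this is possible if and only if the plant Hamiltonian is at most quadratic in the conjugate momentum, with a quadratic coefficient depending only on the tracked quadrature. In particular, the quadrature need not be a nondemolition variable.
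\end{abstract}

\section{Introduction} \label{sec:intro}

A coherent quantum observer is a quantum system whose variables follow those of a quantum plant without any measurement being made. Such observers belong to the theory of coherent feedback control \cite{JNP}. They may be driven by an output field of the plant \cite{MJ,MHJ}, or joined to the plant by a coupling Hamiltonian \cite{P14,P14q,PH,P17,VP}. This paper concerns the second arrangement, known as direct coupling.

The observers of \cite{P14,P14q,PH} recover a constant plant variable from a long term time average, and leave that variable undisturbed. In \cite{P17}, Petersen asked whether a moving variable can be treated in the same way. He obtained a positive answer for a particular two mode linear plant by taking a moving average of the observer output. For general linear plants and observers, the paper \cite{VP} optimizes a discounted mean square error together with a penalty on the back action.

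The plant output in \cite{P17} commutes with itself at different times. That is, it is a quantum nondemolition (QND) variable \cite{CTDSZ}, and it belongs to a quantum-mechanics-free subsystem in the sense of \cite{TC}. Moving QND variables rely on Hamiltonians which are unbounded below; see \cite{BWR}. The position of an ordinary oscillator is not of this kind. This raises the question of which quantum signals a coherent observer can follow without disturbing them.

We answer this question for a quadrature $q$ of a plant with Hamiltonian $H$. The plant may be nonlinear. We assume that it is oscillatory and that some iterated commutator of $H$ with $q$ is bounded. The observer may be any quantum system which is coupled to the plant through $q$. We ask for tracking at every instant after an arbitrarily short transient, with arbitrarily small disturbance of the variables commuting with $q$, and with finite back action (Definition \ref{D1}). Our main result is that these requirements can be met to every accuracy if and only if
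\begin{equation}
\label{cond}
[q,[q,H]]=-m(q)
\end{equation}
for some real function $m$. If only $q$ itself is to be undisturbed, it is still necessary that $[q,[q,[q,H]]]=0$.

Condition (\ref{cond}) says that $q$ enters the Hamiltonian like a mechanical coordinate with inverse mass $m(q)$. It holds for every quadrature of every linear plant, and for the position of a particle in a potential. Under (\ref{cond}), we construct time invariant two mode observers which depend on the plant only through $m$. Their error is small on an infinite time interval without averaging. In contrast to \cite{P17}, these observers are nonlinear, and the disturbance tends to zero with increasing gain instead of vanishing identically.

The closest physical precedent is due to Unruh \cite{Unruh}. He showed that a fast environment can follow a harmonic oscillator while only renormalizing its mass, whereas it suppresses the oscillation of a spin. Compensation of back action in nonlinear oscillators is discussed in \cite{AR}. Our construction combines the von Neumann pointer \cite{vN}, confinement by a large energy gap \cite{FP}, cancellation of the Born--Huang potential of adiabatic theory \cite{PST}, and control by a quantum clock \cite{MSK,WSO}. The clock raises the gain as time passes, which makes the accumulated disturbance finite. The necessity proof applies to arbitrary observers, adiabatic or not. Its conclusion resembles the theorems of Jauch \cite{Jauch} and Pawula \cite{Pawula}, which single out second order generators on other grounds.

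\section{Quantum Systems} \label{sec:systems}

We use the normalization $[q,p]=i$. Hilbert spaces are separable, and inner products are linear in the second argument. An operator on one factor of a tensor product is identified with its extension to the product. The symbol $1_{q>a}$ denotes a spectral projection.

\noindent
{\bf Quantum Plant}

The plant consists of $\nu\geq 1$ modes and a $d$-level system, $d\geq1$. Its Hilbert space is
\[
\hp=L^2(\rbb^\nu;\cbb^d)=L^2(\rbb)\otimes\hp_1 .
\]
Let $\sch\subset\hp$ and $\sch_1\subset\hp_1$ be the spaces of Schwartz functions. The plant output $z_p=q$ is multiplication by the first coordinate $z$, and $p=-i\partial_z$. Any nonzero scalar output which is linear in the positions and momenta takes this form after a linear canonical transformation.

The plant Hamiltonian $H$ is a self-adjoint operator which maps $\sch$ into $\sch$. By the closed graph theorem, it does so continuously. We write the free evolution as
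\[
\psi_t=e^{-itH}\psi,\qquad X^f(t)=e^{itH}Xe^{-itH}.
\]
For an operator $X$ on $\sch$, put $\delta X=i[X,q]$. This is the derivative of $X$ with respect to $p$, and (\ref{cond}) reads $\delta^2H=m(q)$. Two assumptions are made throughout.

\begin{assumption}
\label{A1}
The plant has \emph{finite order}: $\delta^NH$ is bounded for some $N\geq0$.
\end{assumption}

\begin{assumption}
\label{A2}
The plant is \emph{oscillatory}: for each $\psi\in\sch$, the orbit $\{\psi_t:t\in\rbb\}$ is a bounded subset of $\sch$.
\end{assumption}

Every polynomial Hamiltonian satisfies Assumption \ref{A1}. Assumption \ref{A2} says that all moments of the positions and momenta remain bounded. It holds for a linear plant $\dot x_p=A_px_p$ with $e^{A_pt}$ bounded, such as the plant of \cite{P17}. It also holds whenever $\bigcap_j\dom H^j=\sch$, since the conserved seminorms $\|H^j\psi\|$ then define the topology of $\sch$.

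Bounded subsets of $\sch$ are relatively compact in $\sch$. Hence $t\mapsto\psi_t$ is continuous into $\sch$. Applying this to $H\psi$ shows that it is continuously differentiable into $\sch$.

\noindent
{\bf Quantum Observer}

An observer consists of a Hilbert space $\ho$, an initial unit vector $\xi\in\ho$, a self-adjoint output $z_o$ on $\ho$, and a measurable family of self-adjoint operators $K(z)$ on $\ho$. The operator $K=K(q)$ on $\hp\otimes\ho$ is the sum of the observer Hamiltonian and the coupling Hamiltonian. Thus the observer has access to the plant only through its output. In \cite{P17}, the family is $K(z)=\half x_o^TR_ox_o+z\beta^Tx_o$.

For well-posedness, we require that $\dom H\cap\dom K$ is a core for $K$, and that the augmented system has a self-adjoint Hamiltonian $H_a$ extending $H+K$. Its state at time $t$ is
\[
W(t)\psi=e^{-itH_a}(\psi\otimes\xi).
\]
For a variable $Y$ of the augmented system, let $Y(t)=e^{itH_a}Ye^{-itH_a}$. Its root mean square deviation from a freely evolving plant variable $X$ is
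\begin{align}
\Delta_t(Y,X)&=\|(Y(t)-X^f(t))\,\psi\otimes\xi\|\nonumber\\
&=\|YW(t)\psi-W(t)X^f(t)\psi\|. \label{Delta}
\end{align}
A norm such as $\|Y\Psi\|$ is taken to be infinite if $\Psi\notin\dom Y$.

\begin{definition}
\label{D1}
The output $q$ is \emph{trackable} if, for every $\epsilon>0$, there are observers indexed by $n=1,2,\ldots$ and times $T_n\to0$ with the following properties for each $\psi\in\sch$.

(T1) \emph{Accuracy:}
\[
\limsup_{n\to\infty}\ \sup_{t\geq T_n}\Delta_t(z_o,q)\leq\epsilon\|\psi\|.
\]

(T2) \emph{Vanishing disturbance:} for every bounded continuous function $X$ of $q$,
\[
\lim_{n\to\infty}\ \sup_{t\geq0}\Delta_t(X,X)=0.
\]

(T3) \emph{Finite back action:}
\begin{gather*}
\sup_n\sup_{0\leq t\leq1}\|HW_n(t)\psi\|<\infty,\\
\lim_{\Lambda\to\infty}\limsup_{n\to\infty}\sup_{0\leq t\leq1}\|1_{|p|>\Lambda}W_n(t)\psi\|=0.
\end{gather*}
The output is \emph{ideally trackable} if the observers can be chosen so that (T2) holds for every bounded plant operator $X$ commuting with $q$.
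\end{definition}

The uncertainty principle forces an accurate observer to disturb $p$. Condition (T3) allows this back action to depend in any way on $\epsilon$ and $\psi$. It only prevents it from diverging when $\epsilon$ is fixed and the disturbance and the transient are reduced. If $H$ has compact resolvent, the second part of (T3) follows from the first, because $\|1_{|p|>\Lambda}(H+i)^{-1}\|\to0$.

\section{Constructing the Direct Coupling Observer} \label{sec:construct}

In this section we suppose that (\ref{cond}) holds, fix $\epsilon>0$, and put $v=\delta H$. Differentiation with respect to $s$ gives
\begin{equation}
\label{boost}
e^{-isq}He^{isq}=H+sv+\half s^2m(q)\quad\mbox{on }\sch .
\end{equation}
The letter $C$ denotes constants which are independent of $n$ and $t$. They may depend on the plant, on $\epsilon$ and on $\psi$.

The observer has a pointer mode with coordinate $y$ and a clock mode with coordinate $x$. For the pointer, let $k=-i\partial_y$, and let $g$ be the real centered Gaussian with $\|g\|=1$ and $\|yg\|=\epsilon$. Put
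\[
\sigma=\|kg\|=\frac{1}{2\epsilon},\qquad Q=I-|g\rangle\langle g|.
\]

\noindent
{\bf The Clock}

Choose a Schwartz function $c$ of unit norm whose Fourier transform is supported in $[1,2]$. Choose $h\in C_c^\infty(\rbb)$ with $h\geq0$ and $h(s)=s$ on $[1,2]$. With $t_n=n^{-1/2}$, define
\[
B=n\,h(-in^{-1}\partial_x),\quad c_t(x)=\sqrt n\,c\big(n(x+t_n-t)\big).
\]
Then $0\leq B\leq Cn$ and $i\dot c_t=-i\partial_xc_t=Bc_t$. We also use the functions
\[
w(x)=1+x^2,\qquad\theta(x)=1_{x>0},\qquad\beta=\theta/w.
\]
The rapid decay of $c$ gives
\begin{equation}
\label{tails}
\begin{gathered}
\|w^{-1}c_t\|\leq C/w(t),\qquad\|w\theta c_0\|\leq Cn^{-4},\\
\|(1-\theta)c_t\|\leq C/n\quad\mbox{for }t\geq2t_n .
\end{gathered}
\end{equation}
The operator $B$ is convolution with $n^2\check h(nu)$, where $\check h$ is a Schwartz function. Also, $|w(x+u)/w(x)-1|\leq|u|+u^2$. Young's inequality therefore gives
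\begin{equation}
\label{wB}
\|wBw^{-1}-B\|+\|w^{-1}Bw-B\|\leq C.
\end{equation}

Let $\gamma_n(t)=n/w(n(t-t_n))$, so that $\int\gamma_n\,dt\leq\pi$. For $t\leq t_n$, the identity $[B,\theta]c_t=B\theta c_t+i\theta\partial_xc_t$ and the decay of $c$ and $c'$ give $\|[B,\theta]c_t\|\leq C\gamma_n(t)$. For $t\geq t_n$, the same bound follows on replacing $\theta$ by $1-\theta$. Moreover,
\begin{gather*}
[B,\beta]=[B,w^{-1}]\theta+w^{-1}[B,\theta],\\
[B,w^{-1}]=(B-w^{-1}Bw)w^{-1}=w^{-1}(wBw^{-1}-B).
\end{gather*}
Using (\ref{tails}) and (\ref{wB}), we conclude that for $j=0,1$,
\begin{equation}
\label{Bbeta}
\|w^j[B,\beta]c_t\|\leq C\big(w(t)^{j-1}+\gamma_n(t)\big).
\end{equation}

\noindent
{\bf The Observer Hamiltonian}

Let $m_n(q,x)$ equal $m(q)$ where $|m(q)|\leq n^2w(x)$, and zero elsewhere. The $n$th observer is defined by
\begin{equation}
\label{design}
\begin{gathered}
K=D\big(B+n^2wQ-\half\sigma^2\theta m_n\big)D^*,\quad D=e^{-i\theta qk},\\
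\xi=g\otimes c_0,\qquad z_o=y\,1_{|y|\leq n},\qquad T_n=2t_n .
\end{gathered}
\end{equation}
The plant enters $K$ only through $q$. Once the clock has passed $x=0$, the term containing $Q$ holds the pointer in a Gaussian centered at $q$, with gain $n^2w(x)$.

Apart from the bounded term $DBD^*$, both $K$ and $H+K$ are orthogonal sums over the strips $l\leq x<l+1$, $l\in\mathbb{Z}$. On each strip, the contribution of $K$ is bounded. Hence both operators are essentially self-adjoint on the vectors in $\dom H$ with compact support in $x$, and the observer is well-posed. The same decomposition shows that
\begin{equation}
\label{domains}
\dom H_a\cap\dom K\subset\dom H .
\end{equation}

Put $A=D^*H_aD$. Call a vector \emph{regular} if it is a finite sum of products $a\otimes f$, where $a$ is a Schwartz function of the plant and pointer coordinates and $wf\in L^2(\rbb)$. The operators $D$ and $D^*$ preserve regular vectors. By (\ref{boost}), on such vectors
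\begin{equation}
\label{A}
A=H+B+n^2wQ+\theta F+b,
\end{equation}
where
\[
F=-kv+\half(k^2-\sigma^2)m,\qquad b=\half\sigma^2\theta(m-m_n).
\]
The definition of $m_n$ implies that
\begin{equation}
\label{b}
|b|\leq\frac{\sigma^2m^2}{2n^2w}.
\end{equation}

\noindent
{\bf Solution of the Augmented System}

Fix $\psi\in\sch$ and put $a_t=\psi_t\otimes g$. We have $Qa_t=0$. Since $kg$ and $(k^2-\sigma^2)g$ are orthogonal to $g$, we also have $QFa_t=Fa_t$. Consider the regular vector
\[
\Phi(t)=a_t\otimes c_t-n^{-2}Fa_t\otimes\beta c_t
\]
and its residual $R=i\dot\Phi-A\Phi$. When (\ref{A}) is substituted, the two terms $\pm Fa_t\otimes\theta c_t$ cancel. What remains is
\begin{align*}
R(t)={}&-b\Phi(t)+n^{-2}\big([H,F]+F^2\big)a_t\otimes\beta c_t\\
&+n^{-2}Fa_t\otimes[B,\beta]c_t .
\end{align*}
By Assumption \ref{A2}, $a_t$ and $\dot a_t$ range over bounded sets of Schwartz functions, on which $H$, $F$ and $m$ act continuously. Thus (\ref{tails}), (\ref{Bbeta}) and (\ref{b}) give, for $j=0,1$,
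\begin{equation}
\label{R}
\|w^jR(t)\|\leq Cn^{-2}\big(w(t)^{j-1}+\gamma_n(t)\big).
\end{equation}
Since $\|\dot c_t\|\leq 2n$ and $\|[B,\beta]\|\leq Cn$, we also have $\|\dot R(t)\|\leq C$.

The error $E(t)=D^*W(t)\psi-\Phi(t)$ satisfies $i\dot E=AE-R$. Therefore
\begin{equation}
\label{E}
E(t)=e^{-itA}E(0)+i\int_0^te^{-i(t-s)A}R(s)\,ds.
\end{equation}
Its initial value is the regular vector
\[
E(0)=(e^{iqk}-I)a_0\otimes\theta c_0+n^{-2}Fa_0\otimes\beta c_0 .
\]
By (\ref{tails}), $\|wE(0)\|\leq Cn^{-4}$ and $\|AE(0)\|\leq C$. The bound (\ref{R}) with $j=0$ is integrable over $[0,\infty)$, and so
\begin{equation}
\label{Ebound}
\sup_{t\geq0}\|E(t)\|\leq Cn^{-2}.
\end{equation}
In terms of the isometries $U_t\phi=D(\phi\otimes g\otimes c_t)$, this yields
\begin{equation}
\label{main}
\sup_{t\geq0}\|W(t)\psi-U_t\psi_t\|\leq Cn^{-2}.
\end{equation}

\noindent
{\bf Verification of the Tracking Conditions}

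Since $\sch$ is dense and the maps in (\ref{main}) are isometries, the left side of (\ref{main}) tends to zero uniformly for $\psi$ in any relatively compact subset of $\hp$. By Assumption \ref{A2} and density, every orbit of $e^{-itH}$ in $\hp$ is relatively compact. Hence so is the union of the orbits through a relatively compact set.

Let $X$ be either $q$ or a bounded plant operator commuting with $q$. The set of vectors $X\psi_t$ is relatively compact, and thus so is the set of vectors $X^f(t)\psi=e^{itH}X\psi_t$. Consequently,
\begin{equation}
\label{inter}
\sup_{t\geq0}\|W(t)X^f(t)\psi-U_tX\psi_t\|\to0.
\end{equation}
Also, $U_tX=XU_t$. For bounded $X$, equations (\ref{Delta}), (\ref{main}) and (\ref{inter}) now give (T2) in its ideal form.

For (T1), note that $\|z_o\|\leq n$ and
\[
\|(y-z_o)U_t\psi_t\|\leq n^{-1}\|y^2U_t\psi_t\|\leq C/n.
\]
Using (\ref{main}), (\ref{inter}) and $D^*yD=y+\theta q$, we obtain, uniformly in $t$,
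\begin{align*}
\Delta_t(z_o,q)&=\|(y-q)U_t\psi_t\|+o(1)\\
&\leq\epsilon\|\psi\|+\|q\psi_t\|\,\|(1-\theta)c_t\|+o(1).
\end{align*}
Thus (T1) follows from (\ref{tails}).

The second part of (T3) follows from (\ref{main}) and the bound $\|pU_t\psi_t\|\leq\|p\psi_t\|+\sigma\|\psi\|$. For the first part, let $0\leq t\leq1$. The operator $A-B$ commutes with $w^{-1}$. Hence
\[
e^{-itA}w^{-1}=w^{-1}e^{-it(A+B')},\quad B'=wBw^{-1}-B.
\]
By (\ref{wB}), $\|we^{-itA}w^{-1}\|\leq C$. Then (\ref{E}) and (\ref{R}) with $j=1$ give $\|wE(t)\|\leq Cn^{-2}$. It follows from (\ref{design}) that
\[
\|KDE(t)\|\leq Cn^2\|wE(t)\|\leq C.
\]
Differentiating (\ref{E}) gives
\[
\|\dot E(t)\|\leq\|AE(0)-R(0)\|+\int_0^t\|\dot R(s)\|\,ds\leq C.
\]
Therefore $\|H_aDE\|=\|i\dot E+R\|\leq C$. By (\ref{domains}), $DE(t)\in\dom H$ and $\|HDE(t)\|\leq C$. Finally, $\|HD\Phi(t)\|\leq C$ by (\ref{boost}). This proves (T3), and we have established the following lemma.

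\begin{lemma}
\label{L1}
Suppose that the plant satisfies Assumption \ref{A2} and condition (\ref{cond}). Then $q$ is ideally trackable by the observers (\ref{design}).
\end{lemma}

\section{Necessity of the Commutator Condition} \label{sec:necessity}

We now suppose that $q$ is trackable, or ideally trackable. Let $\mathcal{M}$ be the corresponding set of operators $X$ in (T2). We first reduce a sequence of observers to a single static object. We then show that this object can exist only for special Hamiltonians.

\noindent
{\bf The Limiting Observer}

Fix $\epsilon>0$ and a sequence of observers as in Definition \ref{D1}. Let $\psi\in\sch$, $0\leq t\leq1$ and $\Psi(t)=W_n(t)\psi$. For $\Theta\in\dom H\cap\dom K_n$,
\[
\langle\Theta,\Psi(t)-\Psi(0)\rangle=-i\int_0^t\big(\langle K_n\Theta,\Psi\rangle+\langle\Theta,H\Psi\rangle\big)ds.
\]
By (T3) and the core property, this extends to all $\Theta\in\dom K_n$. Variation of constants then gives
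\begin{equation}
\label{duhamel}
e^{itK_n}\Psi(t)=\psi\otimes\xi_n-i\int_0^te^{isK_n}H\Psi(s)\,ds.
\end{equation}
Every $X\in\mathcal{M}$ commutes with $e^{itK_n}$. So, if $\Phi(t)=W_n(t)\phi$ with $\phi\in\sch$, then $\langle\Phi,X\Psi\rangle$ is absolutely continuous and
\begin{equation}
\label{rate}
\begin{gathered}
\frac{d}{dt}\langle\Phi,X\Psi\rangle=i\,\Gamma_X(\Phi,\Psi),\\
\Gamma_X(\Phi,\Psi):=\langle H\Phi,X\Psi\rangle-\langle\Phi,XH\Psi\rangle .
\end{gathered}
\end{equation}
The same formula holds for the free states $\phi_t,\psi_t$. By (T2),
\[
e_n=\sup_{t\geq0}|\langle\Phi(t),X\Psi(t)\rangle-\langle\phi_t,X\psi_t\rangle|\to0.
\]
Let $\phi,\psi$ range over a countable dense subset of $\sch$, and $X$ over a countable weakly dense subset of the unit ball of $\mathcal{M}$. By a diagonal argument, choose positive $\tau_n\to0$ with $\tau_n\geq T_n$ such that $e_n/\tau_n\to0$ for each of these triples. We discard the finitely many $n$ with $2\tau_n>1$.

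Let $\hat\ho_n=L^2([\tau_n,2\tau_n],dt/\tau_n;\ho_n)$. Define isometries $V_n:\hp\to\hp\otimes\hat\ho_n$ and unit vectors $\eta_n(z)\in\hat\ho_n$ by
\[
(V_n\psi)(t)=W_n(t)\psi,\qquad\eta_n(z)(t)=e^{-itK_n(z)}\xi_n .
\]
We write $\psi\eta_n$ for the function $z\mapsto\psi(z)\otimes\eta_n(z)$. For $\psi\in\sch$, equation (\ref{duhamel}) and (T3) give
\begin{equation}
\label{near}
\|V_n\psi-\psi\eta_n\|\to0,\qquad\sup_n\|HV_n\psi\|<\infty.
\end{equation}
Since $q^f(t)\psi\to q\psi$ as $t\to0$, condition (T1) gives
\begin{equation}
\label{acc}
\limsup_n\|z_oV_n\psi-V_nq\psi\|\leq\epsilon\|\psi\|.
\end{equation}
Averaging (\ref{rate}) over $[\tau_n,2\tau_n]$ and using $e_n/\tau_n\to0$, we obtain for the chosen triples
\begin{equation}
\label{Gamma}
\Gamma_X(V_n\phi,V_n\psi)\to\Gamma_X(\phi,\psi).
\end{equation}

To take a limit, let $u\in L^2(\rbb)$ be a positive Gaussian of unit norm. Write the Schmidt decomposition of $u\eta_n$ as $\sum_js_j\,u_j\otimes u_j'$ with $s_j>0$. Let $J_n$ be the partial isometry from $\ho_\infty=L^2(\rbb)$ to $\hat\ho_n$ which maps $u_j$ to $u_j'$, and put
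\[
\zeta_n=uJ_n^*\eta_n=\sum_js_j\,u_j\otimes u_j .
\]
The operator $\Pi_\Lambda=1_{|q|\leq\Lambda}1_{|p|\leq\Lambda}$ on $L^2(\rbb)$ is compact. By (T3) and (\ref{near}),
\[
\lim_{\Lambda\to\infty}\limsup_n\|(I-\Pi_\Lambda)u\eta_n\|=0.
\]
As $\zeta_n$ is symmetric in its two factors, the same holds for $\|(I-\Pi_\Lambda\otimes\Pi_\Lambda)\zeta_n\|$. Hence a subsequence of $\zeta_n$ converges in norm. Along a further subsequence, the unit vectors $J_n^*\eta_n(z)$ converge for almost every $z$ to unit vectors $\eta(z)\in\ho_\infty$.

Define the isometry $V\psi=\psi\eta$. It satisfies $XV=VX$ for $X\in\mathcal{M}$. By (\ref{near}) and dominated convergence,
\begin{equation}
\label{limit}
J_n^*V_n\psi\to V\psi,\qquad\|V_n\psi-J_nV\psi\|\to0.
\end{equation}
For $\psi\in\sch$, the vectors $HJ_n^*V_n\psi=J_n^*HV_n\psi$ are bounded. Since $H$ is self-adjoint, $V\psi\in\dom H$ and these vectors converge weakly to $HV\psi$. Together with (\ref{limit}), this shows that the left side of (\ref{Gamma}) tends to $\Gamma_X(V\phi,V\psi)$. Therefore the operator
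\[
G=V^*HV-H
\]
on $\sch$ satisfies
\begin{equation}
\label{G}
\langle G\phi,X\psi\rangle=\langle\phi,XG\psi\rangle
\end{equation}
for the chosen triples. Being symmetric, $G$ is continuous from $\sch$ to $\hp$ by the closed graph theorem. So (\ref{G}) holds for all $\phi,\psi\in\sch$ and $X\in\mathcal{M}$.

It remains to express the accuracy of the observers in terms of $V$. Fix $z_0\in\rbb$ and $s>0$, and let $P_n=1_{z_o>z_0}$. Suppose that $\phi\in\sch$ is supported in $z\leq z_0-s$. Then (\ref{near}) and (\ref{acc}) give
\begin{align*}
0&\leq\langle P_nV_n\phi,(z_o-z_0)V_n\phi\rangle\\
&\leq-s\|P_n\phi\eta_n\|^2+\epsilon\|\phi\|\,\|P_n\phi\eta_n\|+o(1).
\end{align*}
Thus $\limsup_n\|P_n\phi\eta_n\|\leq\epsilon\|\phi\|/s$. In the same way, $\limsup_n\|(I-P_n)\psi\eta_n\|\leq\epsilon\|\psi\|/s$ if $\psi\in\sch$ is supported in $z\geq z_0+s$. A bounded plant operator $S$ commutes with $P_n$, and so
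\begin{align*}
\langle\phi\eta_n,S(\psi\eta_n)\rangle={}&\langle P_n\phi\eta_n,S(\psi\eta_n)\rangle\\
&+\langle\phi\eta_n,S(I-P_n)(\psi\eta_n)\rangle .
\end{align*}
The left side tends to $\langle V\phi,SV\psi\rangle$. Estimating the right side and using density, we obtain the following lemma.

\begin{lemma}
\label{L2}
Suppose that Assumption \ref{A2} holds and that $q$ is trackable, or ideally trackable. Then for every $\epsilon>0$ there is a measurable family of unit vectors $\eta(z)$ for which $V\psi=\psi\eta$ has the following properties.

(a) $V\sch\subset\dom H$, and (\ref{G}) holds for all $\phi,\psi\in\sch$ and $X\in\mathcal{M}$.

(b) If $S$ is a bounded plant operator and $S=1_{q<z_0-s}\,S\,1_{q>z_0+s}$ for some $z_0$ and $s>0$, then
\[
\|V^*SV\|\leq\frac{2\epsilon}{s}\|S\|.
\]
\end{lemma}

We record two consequences. First, (a) and the symmetry of $G$ give
\begin{equation}
\label{Gf}
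Gf(q)=f(q)G\quad\mbox{on }\sch,\qquad f\in C_c^\infty(\rbb).
\end{equation}
Second,
\begin{equation}
\label{nonconst}
\eta\mbox{ is not constant on any interval longer than }4\epsilon .
\end{equation}
Otherwise, take $z_0$ to be the midpoint of the interval and $s$ slightly larger than $2\epsilon$. Choose unit vectors $\phi,\psi$ supported in the two remaining ends of the interval, and let $S=|\phi\rangle\langle\psi|$. Then $\langle V\phi,SV\psi\rangle=1$, which contradicts (b).

\noindent
{\bf The Hamiltonian Is a Differential Operator}

Let $f_1,f_2\in C_c^\infty(\rbb)$ be supported in $z<z_0-s$ and $z>z_0+s$ respectively, and put $S=f_1(q)Hf_2(q)$. The map $\delta$ multiplies the Schwartz kernel of an operator by $i(z'-z)$. Write the smooth compactly supported function $f_1(z)f_2(z')/(i(z'-z))^N$ as $\iint\rho(\lambda,\lambda')e^{i\lambda z+i\lambda'z'}d\lambda\,d\lambda'$, where $\rho$ is integrable. Then
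\[
S=\iint\rho(\lambda,\lambda')\,e^{i\lambda q}(\delta^NH)e^{i\lambda'q}\,d\lambda\,d\lambda' .
\]
By Assumption \ref{A1}, $S$ is bounded.

For $\psi\in\sch$ we have $f_1(q)HVf_2(q)\psi=SV\psi$, as is seen by pairing with product vectors whose plant factor lies in $\sch$. Also, $f_1(q)Gf_2(q)=0$ by (\ref{Gf}). These two facts give $S=V^*SV$. Applying Lemma \ref{L2}(b) with $\epsilon<s/2$, we conclude that $S=0$.

It follows that $f_1(q)(\delta^NH)f_2(q)=\delta^NS=0$ for all such $f_1,f_2$. The bounded self-adjoint operator $\delta^NH$ therefore commutes with every projection $1_{q>z_0}$. Hence $\delta^{N+1}H=0$.

If $\delta^2H=0$, then (\ref{cond}) holds with $m=0$. Otherwise, let $r\geq2$ be the largest integer with $\delta^rH\neq0$. For $\chi,\chi'\in\sch_1$, define an operator on $\sch(\rbb)$ by
\[
L_{\chi'\chi}u=\langle\chi',H(u\otimes\chi)\rangle_{\hp_1}.
\]
Then $\delta^rL_{\chi'\chi}$ commutes with $q$. An operator on $\sch(\rbb)$ which commutes with $q$ is multiplication by a smooth function, because $u(z_0)=0$ implies $u=(q-z_0)\tilde u$ with $\tilde u\in\sch(\rbb)$. Subtracting the leading term and repeating this argument, we find
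\begin{equation}
\label{ode}
L_{\chi'\chi}=\sum_{j=0}^r\alpha_j^{\chi'\chi}(q)\,p^j
\end{equation}
with smooth coefficients. Since $\delta^rH\neq0$, the leading coefficients do not all vanish.

\noindent
{\bf The Order Is at Most Two}

Let $\mathcal{I}$ be a bounded open interval on which the leading coefficient of some $L=L_{\chi'\chi}$ has no zero. This interval is chosen independently of $\epsilon$. Let $\eta$ be given by Lemma \ref{L2}, and let $u\in C_c^\infty(\mathcal{I})$. Pairing with product test vectors shows that, as distributions,
\begin{equation}
\label{slice}
L(u\eta)=\langle\chi',HV(u\otimes\chi)\rangle_{\hp_1}\in L^2(\rbb;\ho_\infty).
\end{equation}
We now use interior regularity for ordinary differential operators. If $f\in L^2$ is supported in a fixed compact subset of $\mathcal{I}$ and $Lf\in L^2$, then $f$ has $r$ derivatives in $L^2$, with norms at most $C(\|Lf\|+\|f\|)$. Apply this to each component of $u\eta$ and sum the squares. It follows that $\eta$ has $r$ locally square integrable derivatives on $\mathcal{I}$. In particular, we may take $\eta$ to be continuously differentiable there.

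Put $\mu_l(z)=\langle\eta(z),(p^l\eta)(z)\rangle$, so that $\mu_0=1$. Equation (\ref{slice}) holds for every pair $\chi,\chi'$. Writing $\alpha_j=\alpha_j^{\chi'\chi}$, the Leibniz rule gives
\begin{equation}
\label{leibniz}
\langle\chi',G(u\otimes\chi)\rangle_{\hp_1}=\sum_{j=1}^r\sum_{l=1}^j\binom{j}{l}\alpha_j\,\mu_l\,p^{j-l}u .
\end{equation}
By (\ref{Gf}), this differential operator commutes with multiplication by test functions. Hence its coefficient of $p^j$ vanishes almost everywhere on $\mathcal{I}$ for each $j\geq1$.

Take the pair $\chi,\chi'$ which defines $\mathcal{I}$. The coefficient of $p^{r-1}$ is $r\alpha_r\mu_1$, and so $\mu_1=-i\langle\eta,\eta'\rangle=0$. Differentiating this identity gives
\[
\mu_2=-\langle\eta,\eta''\rangle=\|\eta'\|^2 .
\]
The coefficient of $p^{r-2}$ in (\ref{leibniz}) is therefore
\begin{equation}
\label{key}
\binom{r}{2}\alpha_r(z)\,\|\eta'(z)\|^2 .
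\end{equation}
If $r\geq3$, this coefficient must vanish, and then $\eta$ is constant on $\mathcal{I}$. For $4\epsilon$ less than the length of $\mathcal{I}$, this contradicts (\ref{nonconst}). Thus $r=2$; that is, $\delta^3H=0$.

Finally, suppose that $q$ is ideally trackable. Let $\chi,\chi'\in\sch_1$ be orthogonal unit vectors, and take $X=I\otimes|\chi'\rangle\langle\chi'|$ in (\ref{G}). This shows that the left side of (\ref{leibniz}) is zero. Hence
\[
\alpha_2^{\chi'\chi}(z)\,\|\eta'(z)\|^2=0\quad\mbox{on }\mathcal{I}.
\]
By (\ref{nonconst}), $\alpha_2^{\chi'\chi}$ has a zero in every subinterval of $\mathcal{I}$ longer than $4\epsilon$. This function is continuous and does not depend on $\epsilon$, so it vanishes on $\mathcal{I}$.

Every point at which some leading coefficient is nonzero lies in such an interval $\mathcal{I}$. Thus, for every $z$, the sesquilinear form $\alpha_2^{\chi'\chi}(z)$ vanishes on orthogonal pairs. It is therefore a scalar multiple $\half m(z)\langle\chi',\chi\rangle$ of the inner product. By (\ref{ode}), $\delta^2H=m(q)$, and $m$ is real because $\delta^2H$ is symmetric. This proves the following lemma.

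\begin{lemma}
\label{L3}
Suppose that Assumptions \ref{A1} and \ref{A2} hold. If $q$ is trackable, then $\delta^3H=0$. If $q$ is ideally trackable, then (\ref{cond}) holds.
\end{lemma}

When $\nu=d=1$, the equation $\delta^3H=0$ already implies that $\delta^2H$ is a function of $q$. Lemmas \ref{L1} and \ref{L3}, together with (\ref{design}), now give our main result.

\begin{theorem}
\label{T1}
Consider a quantum plant with output $q$ which satisfies Assumptions \ref{A1} and \ref{A2}, and let trackability be as in Definition \ref{D1}.

(i) The output is ideally trackable if and only if
\[
[q,[q,H]]=-m(q)
\]
for some real function $m$. In this case, it is tracked by the time invariant two mode observers (\ref{design}). These depend on the plant only through $m$, and $K$ is bounded below whenever $m$ is bounded above.

(ii) If the output is trackable, then $[q,[q,[q,H]]]=0$.

(iii) If $\nu=d=1$, then trackability, ideal trackability and the condition $[q,[q,[q,H]]]=0$ are equivalent.
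\end{theorem}

For a linear plant, $[q,[q,H]]$ is a constant. Hence every quadrature of every oscillatory linear plant is ideally trackable. The plant of \cite{P17} is an instance with $m=0$.

\section{Illustrative Examples} \label{sec:examples}

\noindent
{\bf Anharmonic Oscillator}

Consider the Hamiltonian
\[
H=\half p^2+\half q^2+\lambda q^4,\qquad\lambda\geq0.
\]
Here $\bigcap_j\dom H^j=\sch$ and $m=1$. One sequence of observers therefore tracks the position for every $\lambda$, although the required value of $n$ depends on $\lambda$ and $\psi$. If the output is instead $q\cos\vartheta+p\sin\vartheta$, then $\delta^3H=-24\lambda q\sin^3\vartheta$. So for $\lambda>0$, the only trackable quadratures are $\pm q$.

For the position output, we can also find the energy cost of tracking. Let $\|\psi\|=1$, and use the notation of Section \ref{sec:construct}. The norm $\|H_aW(t)\psi\|$ is conserved and is at most $Cn$. Also, $\|A\Phi\|=\|i\dot\Phi-R\|\leq Cn$. Hence $\|AE(t)\|\leq Cn$ for all $t\geq0$. Since $K\geq-\half\sigma^2$, equation (\ref{Ebound}) gives
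\[
\|H^{1/2}DE\|^2\leq\langle E,AE\rangle+\half\sigma^2\|E\|^2\leq C/n.
\]
Thus $\|H^{1/2}(W(t)\psi-U_t\psi_t)\|\to0$ uniformly in $t$. Because $H\geq\half q^2$, it follows from (\ref{inter}) that the mean square disturbance of $q$ itself vanishes: $\sup_{t\geq0}\Delta_t(q,q)\to0$. By (\ref{boost}), the mean plant energy converges, uniformly for $t\geq T_n$, to
\[
\langle\psi,H\psi\rangle+\frac{1}{8\epsilon^2}.
\]
This is optimal to leading order as $\epsilon\to0$. Indeed, $[q-z_o,p]=i$ for any observer. So a state in which $q-z_o$ has root mean square at most $\epsilon$ has kinetic energy at least $1/(8\epsilon^2)$.

An observer whose output is a classical record cannot achieve this accuracy. Take $\lambda=0$, let $\psi$ be the ground state, and let $s=t+\pi/2$. Then $q^f(t)\psi$ and $q^f(s)\psi$ have norm $1/\sqrt2$, and their inner product has imaginary part $\pm\half$. If $z_o(t)$ and $z_o(s)$ commute, the corresponding inner product for $z_o$ is real. If both tracking errors are at most $e$, it follows that $\half\leq\sqrt2\,e+e^2$. That is,
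\[
e\geq1-1/\sqrt2 .
\]
The observers (\ref{design}) avoid this bound because their outputs at different times do not commute. The estimate is available at any one chosen instant, but repeated measurements of it would disturb the plant.

\noindent
{\bf Kerr Oscillator and Josephson Circuit}

The Kerr Hamiltonian $\half(q^2+p^2)+\lambda(q^2+p^2)^2$, $\lambda>0$, satisfies both assumptions. It has degree four in the variable conjugate to any quadrature. Hence none of its quadratures is trackable, however small $\lambda$ is.

An inductively shunted Josephson junction with flux $\varphi$ and conjugate charge $\mathsf{n}$ has the Hamiltonian
\[
H=4E_C\mathsf{n}^2+\half E_L\varphi^2-E_J\cos\varphi
\]
with $E_C,E_L,E_J>0$. Again $\bigcap_j\dom H^j=\sch$. For the output $\varphi$, we have $\delta^2H=8E_C$, so the flux is ideally trackable. For the output $\mathsf{n}$, the operator $\delta^2H=E_L+E_J\cos\varphi$ is bounded but does not commute with $\mathsf{n}$. So the charge is not trackable.

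\section{Conclusions}

For oscillatory plants of finite order, a single commutator identity decides whether a quadrature can be tracked with finite back action while all compatible variables are left undisturbed in the limit. When the identity holds, a time invariant observer does this on an infinite time interval, without averaging and without any QND structure in the plant.

The necessity proof relies on the back action bound (T3), and no claim is made about observers which violate it. We have not treated vector outputs. For plants with further degrees of freedom, we also leave open which Hamiltonians that satisfy $\delta^3H=0$ but not (\ref{cond}) allow tracking in the weaker sense.

\begin{thebibliography}{99}

\bibitem{JNP}
M.~R. James, H.~I. Nurdin, and I.~R. Petersen, ``$H^\infty$ control of linear quantum stochastic systems,'' \emph{IEEE Transactions on Automatic Control}, vol.~53, no.~8, pp.~1787--1803, 2008.

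\bibitem{MJ}
Z.~Miao and M.~R. James, ``Quantum observer for linear quantum stochastic systems,'' in \emph{Proceedings of the 51st IEEE Conference on Decision and Control}, 2012.

\bibitem{MHJ}
Z.~Miao, M.~R. Hush, and M.~R. James, ``Coherently tracking the covariance matrix of an open quantum system,'' 2015, arXiv:1502.03590.

\bibitem{P14}
I.~R. Petersen, ``A direct coupling coherent quantum observer,'' 2014, arXiv:1408.0399.

\bibitem{P14q}
I.~R. Petersen, ``A direct coupling coherent quantum observer for a single qubit finite level quantum system,'' 2014, arXiv:1409.2594.

\bibitem{PH}
I.~R. Petersen and E.~H. Huntington, ``A reduced order direct coupling coherent quantum observer for a complex quantum plant,'' 2016, arXiv:1603.04949.

\bibitem{P17}
I.~R. Petersen, ``A direct coupling coherent quantum observer for an oscillatory quantum plant,'' 2017, arXiv:1706.06248.

\bibitem{VP}
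I.~G. Vladimirov and I.~R. Petersen, ``Direct coupling coherent quantum observers with discounted mean square performance criteria and penalized back-action,'' 2018, arXiv:1809.00389.

\bibitem{CTDSZ}
C.~M. Caves, K.~S. Thorne, R.~W.~P. Drever, V.~D. Sandberg, and M.~Zimmermann, ``On the measurement of a weak classical force coupled to a quantum-mechanical oscillator. I. Issues of principle,'' \emph{Reviews of Modern Physics}, vol.~52, p.~341, 1980.

\bibitem{TC}
M.~Tsang and C.~M. Caves, ``Evading quantum mechanics: Engineering a classical subsystem within a quantum environment,'' \emph{Physical Review X}, vol.~2, 031016, 2012.

\bibitem{BWR}
S.~Boulebnane, M.~P. Woods, and J.~M. Renes, ``Approximate quantum non-demolition measurements,'' 2019, arXiv:1909.05265.

\bibitem{Unruh}
W.~G. Unruh, ``False loss of coherence,'' in \emph{Relativistic Quantum Measurement and Decoherence}. Springer, 2000, arXiv:1110.2199.

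\bibitem{AR}
Y.~Aharonov and B.~Reznik, ``Measurability in linear and non-linear quantum mechanical systems,'' 1997, arXiv:quant-ph/9704001.

\bibitem{vN}
J.~von Neumann, \emph{Mathematical Foundations of Quantum Mechanics}. Princeton University Press, 1955.

\bibitem{FP}
P.~Facchi and S.~Pascazio, ``Quantum Zeno subspaces,'' \emph{Physical Review Letters}, vol.~89, 080401, 2002.

\bibitem{PST}
G.~Panati, H.~Spohn, and S.~Teufel, ``The time-dependent Born--Oppenheimer approximation,'' 2007, arXiv:0712.4369.

\bibitem{MSK}
A.~S.~L. Malabarba, A.~J. Short, and P.~Kammerlander, ``Clock-driven quantum thermal engines,'' \emph{New Journal of Physics}, vol.~17, 045027, 2015.

\bibitem{WSO}
M.~P. Woods, R.~Silva, and J.~Oppenheim, ``Autonomous quantum machines and the finite sized quasi-ideal clock,'' 2016, arXiv:1607.04591.

\bibitem{Jauch}
J.~M. Jauch, ``Gauge invariance as a consequence of Galilei-invariance for elementary particles,'' \emph{Helvetica Physica Acta}, vol.~37, p.~284, 1964.

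\bibitem{Pawula}
R.~F. Pawula, ``Approximation of the linear Boltzmann equation by the Fokker--Planck equation,'' \emph{Physical Review}, vol.~162, p.~186, 1967.

\end{thebibliography}

\end{document}
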